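# A SHORT CONVERGENCE PROOF FOR THE SEQUENTIAL COMPLETE INERTIAL BREGMAN ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given that bounded iterates of the sequential complete inertial Bregman alternating direction method of multipliers (SCIB-ADMM) of Xia, Zhang and Li have finite length. Besides the standing regularity assumptions, it needs an explicit parameter condition, a rank and range condition on the last constraint matrix, and the Kurdyka-Łojasiewicz property of the augmented Lagrangian at one cluster point. The desingularizing function is applied to the tail sum of the squared steps, so no monotone auxiliary function has to be constructed. For nonnegative inertial parameters, both finite-length theorems of Xia, Zhang and Li follow, except at one boundary choice of parameters. At that choice, a counterexample shows that the published statement fails.

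**Keywords** Multi-block nonconvex problems, inertial Bregman ADMM, Kurdyka-Łojasiewicz property, finite length.

**MSC(2010)** 90C26, 65K05.

## 1. Introduction

This paper concerns the problem

$$\min\ \sum_{i=1}^l f_i(u_i)+g(v)\quad\text{s.t.}\quad Pu+Qv=r,\tag{1.1}$$

where $u=(u_1,\dots,u_l)$, $u_i\in\mathbb R^{p_i}$, $v\in\mathbb R^q$, $r\in\mathbb R^m$ and $Pu=\sum_iP_iu_i$. None of the functions is assumed convex. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(u,v,w)=\sum_{i=1}^lf_i(u_i)+g(v)-\langle w,Pu+Qv-r\rangle+\frac\beta2\|Pu+Qv-r\|^2.\tag{1.2}$$

Nonconvex ADMM and its proximal, Bregman and inertial variants have been studied in [5, 8, 10, 16]. Xia, Zhang and Li [18] combined inertia, Bregman distances and two relaxed multiplier updates in the SCIB-ADMM. Their main results [18, Theorems 3.2 and 3.3] assert finite length of bounded iterates, for $Q=I$ and for $Q\ne I$ with second relaxation factor $\eta=1$. Both assume parameter conditions and the Kurdyka-Łojasiewicz (KL) property of an auxiliary function.

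Their proofs follow the scheme of [3, 4], whose form for methods with memory is given by Ochs [14]. One constructs a monotone function on an enlarged space, estimates its subgradients, shows that it is constant on the cluster set, uniformizes the KL inequality, and solves a recurrence with delayed terms. Several works impose the KL hypothesis on the original function instead. Josz et al. [9] do so for momentum methods and semialgebraic functions. Chen et al. [6] and Lin et al. [12] do so under a KL exponent, for gradient tracking and for two-block ADMM, respectively.

The proof below rests on three simplifications.

Firstly, the one-step estimate for $\mathcal L_\beta$ is summed before any terms are compared. Delays then affect only boundary terms, so no weights have to be chosen. One computation serves both cases of [18], and it also allows $Q\neq I$ together with $\eta\ne1$.

Secondly, the desingularizing function is evaluated at a tail sum $T_k=\sum_{j\ge k}D_j^2$, where $D_j$ measures three consecutive steps. The same quantity $D_k$ bounds the subgradient and equals $(T_k-T_{k+1})^{1/2}$. The final estimate therefore telescopes at once, with no recurrence to solve.

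Thirdly, the KL property is used only for $\mathcal L_\beta$ and only at one point, with an arbitrary desingularizing function. This follows from the KL hypotheses of [18].

Several ingredients come from earlier work. The use of tails of the dissipation is a discrete counterpart of the argument of Feireisl and Simondon [7, Lemma 7.1] for parabolic equations. The alternative in the proof of Theorem 3.1 is the kind of splitting used in KL sum rules [11, 17]. Trapping the iterates near one cluster point goes back to [1, 3]. The one-step identity is standard and appears in pieces in [18]. All of these steps are proved below, and no result of [18] is used.

Two points in the statements of [18] need care. Assumption 3.2(iii) there is a non-strict inequality, whereas the proof needs it to be strict. Theorem 3.2 below covers the strict case and all equality cases but one, and in that one the published statement is false. Also, Assumption 3.3(i) of [18] has $\sigma_i$ where its proof uses $\sigma_i^2$. Theorem 3.3 below covers the printed version for $\sigma_i\ge0$ and the squared version for all $\sigma_i$. The printed version does not suffice for negative $\sigma_i$.

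Section 2 collects the tools. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

Matrix norms are spectral norms, $d(x,S)$ is the distance from $x$ to $S$, and $\partial$ is the limiting subdifferential. A point $x$ is critical for $h$ if $0\in\partial h(x)$. The following rules for proper lower semicontinuous functions are used [15, Chapters 8 and 10].

- Minimizers are critical.
- If $h_1$ is $C^1$, then $\partial(h+h_1)=\partial h+\nabla h_1$.
- The subdifferential of a separable sum is the product of the subdifferentials.
- If $x^k\to x$, $h(x^k)\to h(x)<\infty$ and $d(0,\partial h(x^k))\to0$, then $x$ is critical.

For differentiable $\phi$, put $\triangle_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.

**Lemma 2.1.** [13] *If $\nabla\phi$ is $L$-Lipschitz, then $|\triangle_\phi(x,y)|\le\frac L2\|x-y\|^2$. If $\phi$ is also $\ell$-strongly convex, then $\triangle_\phi(x,y)\ge\frac\ell2\|x-y\|^2$, and hence $\ell\le L$.*

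**Definition 2.1.** [2] A proper lower semicontinuous function $h$ has the KL property at $x^*\in\operatorname{dom}\partial h$ if there are $\varepsilon,\nu>0$ and a continuous concave $\xi:[0,\nu)\to\mathbb R_+$, with $\xi(0)=0$, $\xi\in C^1(0,\nu)$ and $\xi'>0$, such that

$$\xi'(h(x)-h(x^*))\,d(0,\partial h(x))\ge1$$

whenever $\|x-x^*\|<\varepsilon$ and $0<h(x)-h(x^*)<\nu$. If this holds at every point of $\operatorname{dom}\partial h$, then $h$ is a KL function.

The hypotheses of [18] concern functions of the form

$$\hat{\mathcal L}_\beta(u,v,w,\hat u,\hat v,\tilde v)=\mathcal L_\beta(u,v,w)+\sum_{i=1}^l\alpha_i\|u_i-\hat u_i\|^2+\kappa_1\|v-\hat v\|^2+\kappa_2\|\hat v-\tilde v\|^2.\tag{2.1}$$

**Lemma 2.2.** *If $\hat{\mathcal L}_\beta$ is a KL function for some constants $\alpha_i,\kappa_1,\kappa_2$, then so is $\mathcal L_\beta$.*

**Proof.** For $z=(u,v,w)$, let $Jz=(u,v,w,u,v,v)$. The added squares and their gradients vanish at $Jz$. Hence $\hat{\mathcal L}_\beta(Jz)=\mathcal L_\beta(z)$ and $\partial\hat{\mathcal L}_\beta(Jz)=\partial\mathcal L_\beta(z)\times\{0\}$. Since $J$ is continuous, the KL inequality near $Jz^*$ gives the KL inequality near $z^*$. □

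## 3. Convergence analysis

### 3.1. SCIB-ADMM description

Write $\Delta x^k=x^k-x^{k-1}$. Starting from $u^{-1},u^0,v^{-1},v^0,w^0$, the method of [18] performs the following steps, with $i=1,\dots,l$ taken in order:

$$
\begin{cases}
\bar u_i^k=u_i^k+\sigma_i\Delta u_i^k,\\
u_i^{k+1}\in\arg\min\limits_{x}\{\mathcal L_\beta(u_1^{k+1},\dots,u_{i-1}^{k+1},x,u_{i+1}^k,\dots,u_l^k,v^k,w^k)+\triangle_{\phi_i}(x,\bar u_i^k)\},\\
w^{k+\frac12}=w^k-\tau\beta(Pu^{k+1}+Qv^k-r),\\
v^{k+1}\in\arg\min\limits_v\{\mathcal L_\beta(u^{k+1},v,w^{k+\frac12})+\triangle_\varphi(v,v^k)-\rho\langle v,\Delta v^k\rangle\},\\
w^{k+1}=w^{k+\frac12}-\eta\beta(Pu^{k+1}+Qv^{k+1}-r).
\end{cases}\tag{3.1}
$$

Throughout, $z^k=(u^k,v^k,w^k)$ is any sequence satisfying (3.1). The standing assumption is that of [18].

**Assumption 3.1.** *Each $f_i$ is proper and lower semicontinuous. The functions $g,\varphi,\phi_i$ have Lipschitz gradients with constants $L_g,L_\varphi,L_{\phi_i}$, and $\phi_i$ is $\ell_i$-strongly convex.*

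Put $s=\tau+\eta$, $\mu=\lambda_{\min}(Q^{\mathrm T}Q)$, $M=L_g+2L_\varphi+2|\rho|$ and, for $i=1,\dots,l$,

$$
\begin{aligned}
c_0&=\mu\beta\Big(\frac12-\frac{\tau\eta}s\Big)-\frac M2,&\gamma_0&=M+|1-\eta|\beta\|Q\|^2,\\
c_i&=\frac{\ell_i(1-|\sigma_i|)^2-L_{\phi_i}\sigma_i^2}2,\qquad&\gamma_i&=|1-\eta|\beta\|Q^{\mathrm T}P_i\|.
\end{aligned}
$$

**Assumption 3.2.** *(i) $\mu>0$ and $\operatorname{Im}P\cup\{r\}\subset\operatorname{Im}Q$;*

*(ii) $s>0$, all $|\sigma_i|\le1$, the numbers $c_0,\dots,c_l$ are positive, and*

$$\theta:=\frac1{s\beta\mu}\sum_{i=0}^l\frac{\gamma_i^2}{c_i}<1.$$

Section 3.3 derives this assumption from the parameter conditions of [18].

### 3.2. Convergence analysis for general $Q$

Denote

$$\mathcal L_k=\mathcal L_\beta(z^k),\qquad d_k=\|\Delta z^k\|,\qquad D_k=(d_{k-1}^2+d_k^2+d_{k+1}^2)^{1/2},$$

$$R^k=Pu^k+Qv^k-r,\qquad e^k=\nabla\varphi(v^k)-\nabla\varphi(v^{k-1})-\rho\Delta v^{k-1}.$$

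The values $\mathcal L_k$ are finite for $k\ge1$. The letter $C$ denotes positive constants independent of the iteration indices. For $k\geq1$, the multiplier updates and the optimality condition for $v^k$ give

$$s\beta R^k=\tau\beta Q\Delta v^k-\Delta w^k,\tag{3.2}$$

$$Q^{\mathrm T}w^k=\nabla g(v^k)+e^k+(1-\eta)\beta Q^{\mathrm T}R^k.\tag{3.3}$$

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, there is $\delta>0$ such that*

$$\mathcal L_N+\delta\sum_{j=k-1}^Nd_j^2\le\mathcal L_k+CD_k^2,\qquad N>k\ge2.$$

**Proof.** Let $k<j\le N$. Compare $u_i^j$ with $u_i^{j-1}$ in its subproblem and add over $i$. By Lemma 2.1,

$$\mathcal L_\beta(u^j,v^{j-1},w^{j-1})-\mathcal L_{j-1}\le\frac12\sum_{i=1}^l\Big(L_{\phi_i}\sigma_i^2\|\Delta u_i^{j-1}\|^2-\ell_i\|\Delta u_i^j-\sigma_i\Delta u_i^{j-1}\|^2\Big).\tag{3.4}$$

With $y=Q\Delta v^j$, expand (1.2), then substitute (3.3) for $Q^{\mathrm T}w^j$ and (3.2) for $R^j$:

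$$
\begin{aligned}
&\mathcal L_j-\mathcal L_\beta(u^j,v^{j-1},w^{j-1})\\
&=g(v^j)-g(v^{j-1})-\langle w^j,y\rangle-\langle\Delta w^j,R^j-y\rangle+\beta\langle R^j,y\rangle-\frac\beta2\|y\|^2\\
&=-\triangle_g(v^{j-1},v^j)-\langle e^j,\Delta v^j\rangle-\beta\Big(\frac12-\frac{\tau\eta}s\Big)\|y\|^2+\frac{\|\Delta w^j\|^2}{s\beta}.
\end{aligned}\tag{3.5}
$$

Now set

$$A_0^2=\sum_{j=k-1}^N\|\Delta v^j\|^2,\qquad A_i^2=\sum_{j=k-1}^N\|\Delta u_i^j\|^2,\qquad W^2=\sum_{j=k+1}^N\|\Delta w^j\|^2,\qquad V=\sum_{i=0}^lc_iA_i^2.$$

On the range $k<j\le N$, the sequences $\Delta v^j$, $\Delta v^{j-1}$ and $\Delta v^{j-2}$ have $\ell^2$-norm at most $A_0$. So $e^j$ and $e^{j-1}$ have $\ell^2$-norm at most $(L_\varphi+|\rho|)A_0$. The first two terms in the last line of (3.5) therefore sum to at most $\frac M2A_0^2$. In the third term, $\|y\|^2\ge\mu\|\Delta v^j\|^2$, and $\frac12-\frac{\tau\eta}s>0$ because $c_0>0$. In (3.4), use

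$$\|x-\sigma x'\|^2\ge(1-|\sigma|)\big(\|x\|^2-|\sigma|\|x'\|^2\big),$$

which follows from $2|\langle x,x'\rangle|\le\|x\|^2+\|x'\|^2$. Sum (3.4) and (3.5) over $k<j\le N$. Extending the negative sums to $j=k-1,k$ costs at most $CD_k^2$, so

$$\mathcal L_N-\mathcal L_k\le-V+\frac{W^2}{s\beta}+CD_k^2.\tag{3.6}$$

It remains to bound $W$. By (3.2) and Assumption 3.2(i), $\Delta w^j=Qx$ for some $x$. Then $\|\Delta w^j\|^2\le\|Q^{\mathrm T}\Delta w^j\|\|x\|$ and $\sqrt\mu\|x\|\le\|\Delta w^j\|$, so $\sqrt\mu\|\Delta w^j\|\le\|Q^{\mathrm T}\Delta w^j\|$. Subtracting consecutive instances of (3.3) gives

$$Q^{\mathrm T}\Delta w^j=\nabla g(v^j)-\nabla g(v^{j-1})+e^j-e^{j-1}+(1-\eta)\beta Q^{\mathrm T}(Q\Delta v^j+P\Delta u^j).$$

The triangle inequality in $\ell^2$ yields $\sqrt\mu\,W\le\sum_{i=0}^l\gamma_iA_i$. By the Cauchy-Schwarz inequality, $W^2\le s\beta\theta V$. Thus (3.6) implies $\mathcal L_N+(1-\theta)V\le\mathcal L_k+CD_k^2$. Since $\sum_{j=k-1}^Nd_j^2\le\sum_{i=0}^l A_i^2+W^2+D_k^2\le CV+D_k^2$, the lemma follows. □

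**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\{z^k\}$ be bounded with a cluster point $z^*$. Then, for $k\ge2$,*

$$d(0,\partial\mathcal L_\beta(z^k))\le CD_k,\qquad\mathcal L_k\le\mathcal L_\beta(z^*)+C\|z^k-z^*\|.$$

**Proof.** By the optimality condition for $u_i^k$ and by (3.3), $\partial\mathcal L_\beta(z^k)$ contains the vector whose $u_i$-components are

$$P_i^{\mathrm T}\Big(\beta\sum_{n>i}P_n\Delta u_n^k+\beta Q\Delta v^k-\Delta w^k\Big)-\nabla\phi_i(u_i^k)+\nabla\phi_i(\bar u_i^{k-1}),$$

and whose $v$- and $w$-components are $\eta\beta Q^{\mathrm T}R^k-e^k$ and $-R^k$. Each has norm at most $CD_k$, by (3.2) and the Lipschitz conditions.

Next, $u_i^k$ minimizes $f_i+h_i^k$, where $h_i^k$ is the smooth part of its subproblem. On a ball containing all $u_i^k$, the gradients $\nabla h_i^k$ are bounded uniformly in $k$. Hence

$$f_i(u_i^k)\le f_i(u_i^*)+h_i^k(u_i^*)-h_i^k(u_i^k)\le f_i(u_i^*)+C\|u_i^k-u_i^*\|.$$

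The remaining part of $\mathcal L_\beta$ is $C^1$, hence Lipschitz on bounded sets. □

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{z^k\}$ be bounded. Then every cluster point is critical for $\mathcal L_\beta$. If $\mathcal L_\beta$ has the KL property at one cluster point $z^*$, then*

$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|<\infty\qquad\text{and}\qquad z^k\to z^*.$$

**Proof.** Let $z^*$ be a cluster point, and put $\mathcal L^*=\mathcal L_\beta(z^*)$ and $T_k=\sum_{j\ge k}D_j^2\le3\sum_{j\ge k-1}d_j^2$. In Lemma 3.1, let $N\to\infty$ along a subsequence converging to $z^*$. With $a=\delta/6$, lower semicontinuity gives

$$\mathcal L^*+2aT_k\le\mathcal L_k+CD_k^2.\tag{3.7}$$

Thus $\mathcal L^*$ and $T_k$ are finite, $T_k\downarrow0$ and $D_k\to0$. By Lemma 3.2 and lower semicontinuity, $\mathcal L_k\to\mathcal L^*$ along the subsequence and $d(0,\partial\mathcal L_\beta(z^k))\to0$. So $z^*$ is critical.

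Now let $\varepsilon,\nu,\xi$ be as in Definition 2.1 at $z^*$. Fix one $C$ for (3.7) and Lemma 3.2, and decrease $\varepsilon$ so that $C\varepsilon<\nu$. Define the increasing concave function

$$\psi(t)=\frac Ca\,\xi(at)+2\sqrt{\frac{Ct}a},\qquad0\le t<\frac\nu a.$$

Suppose that $aT_k<\nu$, $\|z^k-z^*\|<\varepsilon$ and $D_k>0$. If $aT_k\le CD_k^2$, then $\sqrt{C/(aT_k)}\,D_k\ge1$. Otherwise, (3.7) and Lemma 3.2 give $0<aT_k<\mathcal L_k-\mathcal L^*<\nu$. The KL inequality and the monotonicity of $\xi'$ then give

$$1\le\xi'(\mathcal L_k-\mathcal L^*)\,CD_k\le C\xi'(aT_k)D_k.$$

In both cases $\psi'(T_k)D_k\ge1$. Since $D_k^2=T_k-T_{k+1}$, concavity yields

$$\|z^{k+1}-z^k\|\le D_k\le\psi'(T_k)(T_k-T_{k+1})\le\psi(T_k)-\psi(T_{k+1}).\tag{3.8}$$

The inequality between the outer terms is trivial when $D_k=0$.

Choose $n\geq2$ with $aT_n<\nu$ and $\|z^n-z^*\|+\psi(T_n)<\varepsilon$. By (3.8) and induction, $\|z^k-z^*\|+\psi(T_k)$ is nonincreasing for $k\ge n$. So (3.8) applies for every $k\ge n$, and summation gives $\sum_{k\ge n}\|z^{k+1}-z^k\|\le\psi(T_n)$. The sequence therefore converges, necessarily to $z^*$. □

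### 3.3. The cases $Q=I$ and $\eta=1$

It remains to check the parameter conditions of [18]. Put

$$G=L_g+L_\varphi^2+\rho^2+2,\qquad\Sigma=L_g^2+2L_\varphi^2+2\rho^2.$$

Then $M\le G$ and $M^2\le5\Sigma$. Expansion also shows that

$$2c_i=(\ell_i-1-\sigma_i^2L_{\phi_i}^2)+(1-|\sigma_i|L_{\phi_i})^2+(L_{\phi_i}-\ell_i)|\sigma_i|(2-|\sigma_i|).\tag{3.9}$$

If the first term is nonnegative, then $L_{\phi_i}\ge\ell_i\ge2|\sigma_i|L_{\phi_i}$. In that case $|\sigma_i|\le\frac12$, and all three terms are nonnegative.

The next assumption restates [18, Assumption 3.2], with

$$\tau_0=\frac{2(l+6)(1-\eta)^2-\eta}{1-2\eta},\qquad E=(1-2\eta)(\tau-\tau_0)=s-2\tau\eta-2(l+6)(1-\eta)^2.$$

**Assumption 3.3.** *$Q=I$, and*

*(i) either $\eta<\frac12$ and $\tau>\tau_0$, or $|1-\eta|<(l+6)^{-1/2}$ and $-\eta<\tau<\tau_0$;*

*(ii) $\beta$ exceeds the larger root of $Et^2-sGt-2(l+6)\Sigma$;*

*(iii) $\ell_i\ge1+\sigma_i^2L_{\phi_i}^2+2(l+6)\beta(1-\eta)^2\|P_i\|^2/s$ for every $i$.*

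**Theorem 3.2.** *Let Assumptions 3.1 and 3.3 hold, and suppose that no index $i$ satisfies all of*

$$\ell_i=L_{\phi_i}=2,\qquad|\sigma_i|=\tfrac12,\qquad(1-\eta)P_i=0.\tag{3.10}$$

*If $\{z^k\}$ is bounded and some function of the form (2.1) is a KL function, then $\{z^k\}$ has finite length and converges to a critical point of $\mathcal L_\beta$.*

**Proof.** By Lemma 2.2 and Theorem 3.1, it suffices to verify Assumption 3.2(ii), with $\mu=1$.

Condition (i) gives $E>0$. It also gives $s>0$: this is explicit in the second alternative, and in the first $(1-2\eta)s=E+2(l+6)(1-\eta)^2-2\eta^2>0$. Dividing the quadratic inequality from (ii) by $2s\beta$, and using $M\le G$, one has

$$c_0>\frac{l+6}{s\beta}\big(\Sigma+(1-\eta)^2\beta^2\big)\ge\frac{l+6}{6s\beta}\,\gamma_0^2.$$

The last step is the Cauchy-Schwarz inequality for six terms. By (iii) and (3.9), $|\sigma_i|\le\frac12$ and $c_i\ge\frac{l+6}{s\beta}\gamma_i^2$ for $i\geq1$. If $c_i=0$, then $\gamma_i$ and all three terms of (3.9) vanish, which is (3.10). Hence every $c_i$ is positive, and $\theta<\frac6{l+6}+\frac l{l+6}=1$. □

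**Remark 3.1.** Condition (3.10) forces equality in (iii). It is therefore excluded by the positivity asserted in [18, Remark 3.2], on which the proof in [18] depends.

The last assumption is [18, Assumption 3.3], with the exponent of $\sigma_i$ that is used in the proofs there.

**Assumption 3.4.** *$\eta=1$, $\tau\in(-1,1)$, Assumption 3.2(i) holds, $\ell_i>1+\sigma_i^2L_{\phi_i}^2$ for every $i$, and*

$$H=\beta\Big(\frac12-\frac\tau s\Big)Q^{\mathrm T}Q-\Big(\frac{5\Sigma}{s\beta\mu}+\frac G2\Big)I\ \text{ is positive definite}.$$

**Remark 3.2.** The condition printed in [18] is $\ell_i>1+\sigma_iL_{\phi_i}^2$. For $\sigma_i\ge0$ it implies the condition above, since together with $\ell_i\le L_{\phi_i}$ it forces $\sigma_i<1$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.4 hold. If $\{z^k\}$ is bounded and some function of the form (2.1) is a KL function, then $\{z^k\}$ has finite length and converges to a critical point of $\mathcal L_\beta$.*

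**Proof.** Here $s>0$ and $\gamma_0=M$. For $i\ge1$, one has $\gamma_i=0$, and (3.9) gives $|\sigma_i|\le\frac12$ and $c_i>0$. Testing $H$ on an eigenvector of $Q^{\mathrm T}Q$ for $\mu$ gives $c_0>5\Sigma/(s\beta\mu)\ge\gamma_0^2/(s\beta\mu)$. Thus $\theta<1$, and Lemma 2.2 and Theorem 3.1 apply. □

## 4. Counterexamples

This section shows that the exclusion of (3.10) cannot be dropped. It plays no part in the convergence proof.

Take $l=1$, $u\in\mathbb R^2=\mathbb C$ and $v,w\in\mathbb R$. Let $f_1$ be the indicator function of a nonempty closed set $X$, and let

$$P_1=0,\quad Q=1,\quad r=0,\quad g=\varphi=0,\quad\phi_1(u)=|u|^2,\quad\sigma_1=\tfrac12,\quad\rho=\tau=0,\quad\eta=1,\quad\beta=3.$$

Assumptions 3.1 and 3.3 hold with $L_g=L_\varphi=0$, $\ell_1=L_{\phi_1}=2$ and $\tau_0=E=1$. The auxiliary function of [18] is

$$\hat{\mathcal L}_\beta=f_1(u)-wv+\tfrac32v^2+\tfrac12|u-\hat u|^2.$$

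All its subgradients have $(v,w,\hat u)$-components $(3v-w,-v,\hat u-u)$. If $\omega$ is the norm of this vector, then $|\hat{\mathcal L}_\beta|\le C\omega^2$ on the domain. So the KL property holds with $\xi(t)=2\sqrt{Ct}$ where $\omega=0$, and with a linear $\xi$ where $\omega>0$.

Starting from zero, $v^k$ and $w^k$ remain zero, and $u^{k+1}$ is a point of $X$ nearest to $u^k+\frac12\Delta u^k$.

**Proposition 4.1.** *For a suitable compact $X$ and a suitable $u^{-1}=u^0$, these iterates are uniquely determined and bounded, but have infinite length.*

**Proof.** Let $U(t)=t^{-1/2}\exp(\mathrm i\sqrt t)$, $x_n=U(n)$ and $a_n=x_n-x_{n-1}$. Then $U'(t)=\frac{\mathrm i}{2t}(1+\mathrm it^{-1/2})\exp(\mathrm i\sqrt t)$. Uniformly for $t\in[n,n+1]$,

$$\frac{U'(t)}{U'(n)}\to1,\qquad\frac{U'(t-1)}{U'(t)}=1-\frac{\mathrm i}{2\sqrt n}+\frac7{8n}+O(n^{-3/2}).$$

Integration gives $|a_n|\sim\frac1{2n}$ and $\operatorname{Re}(a_n/a_{n+1})=1+\frac7{8n}+O(n^{-3/2})$. For large $n$, the point $y_n=x_n+\frac12a_n$ therefore satisfies

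$$|x_{n+1}-y_n|^2-|x_n-y_n|^2=|a_{n+1}|^2\big(1-\operatorname{Re}(a_n/a_{n+1})\big)<0.\tag{4.1}$$

Next, suppose that $|x_j-x_n|\le\frac2{3n}$ with $n$ large. Comparing moduli gives $j/n=1+o(1)$ and $|\sqrt j-\sqrt n|\le1$. Comparing arguments then gives

$$|x_j-x_n|\ge2(jn)^{-1/4}\Big|\sin\frac{\sqrt j-\sqrt n}2\Big|\ge(0.45+o(1))\frac{|j-n|}n.$$

Hence $|j-n|\le1$. Also $|x_n|>\frac2{3n}$.

Choose $n_0$ so that these facts, and $|a_n|,|a_{n+1}|\le\frac2{3n}$, hold for all $n\ge n_0$. Put $X=\{0\}\cup\{x_n:n>n_0\}$ and $u^{-1}=u^0=x_{n_0}$. Then $u^1=x_{n_0+1}$. For $n>n_0$, (4.1) shows that a point of $X$ nearest to $y_n$ is at distance less than $\frac12|a_n|$ from $y_n$, and so less than $|a_n|$ from $x_n$. The only possibility is $x_{n+1}$. Thus $u^k=x_{n_0+k}$ for all $k\ge0$, and $\sum_n|a_n|=\infty$. □

**Remark 4.1.** Take instead $X=\{-1,1\}$, $\sigma_1=-\frac12$ and $Q=2$. The printed Assumption 3.3 of [18] holds, and the auxiliary function is KL by the same argument. Yet $u^k=(-1)^k$, $v^k=w^k=0$ satisfies (3.1). So the sign restriction in Remark 3.2 cannot be dropped either.

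## 5. Conclusion

Under Assumptions 3.1 and 3.2 and the KL property at one cluster point, finite length of bounded SCIB-ADMM iterates follows from one summed estimate, two pointwise bounds and a telescoping inequality. This gives both finite-length theorems of [18] for nonnegative inertial parameters, except in the configuration (3.10), where the published statement admits a counterexample.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM Journal on Optimization, 2005, 16(2), 531–547.

[2] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka-Łojasiewicz inequality*, Mathematics of Operations Research, 2010, 35(2), 438–457.

[3] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods*, Mathematical Programming, 2013, 137, 91–129.

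[4] J. Bolte, S. Sabach and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Mathematical Programming, 2014, 146, 459–494.

[5] R. I. Boţ and D.-K. Nguyen, *The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates*, Mathematics of Operations Research, 2020, 45(2), 682–712.

[6] X. Chen, T. Cao and G. Scutari, *Enhancing convergence of decentralized gradient tracking under the KL property*, arXiv:2412.09556, 2024.

[7] E. Feireisl and F. Simondon, *Convergence for semilinear degenerate parabolic equations in several space dimensions*, Journal of Dynamics and Differential Equations, 2000, 12(3), 647–673.

[8] L. T. K. Hien, D. N. Phan and N. Gillis, *Inertial alternating direction method of multipliers for non-convex non-smooth optimization*, Computational Optimization and Applications, 2022, 83(1), 247–285.

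[9] C. Josz, L. Lai and X. Li, *Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients*, arXiv:2307.03331, 2023.

[10] G. Li and T. K. Pong, *Global convergence of splitting methods for nonconvex composite optimization*, SIAM Journal on Optimization, 2015, 25(4), 2434–2460.

[11] G. Li and T. K. Pong, *Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods*, Foundations of Computational Mathematics, 2018, 18, 1199–1232.

[12] H. Lin, J. Yang, S. Chen and S. Ma, *Fixed-parameter ADMM for nonconvex nonsmooth optimization*, arXiv:2612.33172, 2026.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[14] P. Ochs, *Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano*, SIAM Journal on Optimization, 2019, 29(1), 541–570.

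[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 2009.

[16] F. H. Wang, W. F. Cao and Z. B. Xu, *Convergence of multi-block Bregman ADMM for nonconvex composite problems*, Science China Information Sciences, 2018, 61(12), 1–12.

[17] X. Wang and Z. Wang, *Calculus rules of the generalized concave Kurdyka-Łojasiewicz property*, arXiv:2110.03795, 2021.

[18] L. Xia, Y. Zhang and H. Li, *A sequential complete inertial Bregman ADMM for multi-block nonconvex problems*, Journal of Applied Analysis and Computation, 2026, 16(5), 2366–2391.
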